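\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The threshold of a turbo code need not be determined by the local statistics of its permutation.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The statistical mechanics of turbo codes takes a random permutation as its model of a good one. We prove that two permutations with the same local statistics can have very different thresholds under optimal decoding. Fix a rate $R$, a binary memoryless symmetric channel of capacity larger than $R$, and $\eps>0$. We construct a recursive convolutional encoder, with many input bits per step, whose turbo code has rate within $\eps$ of $R$ and vanishing bit error probability for a uniformly random permutation. With the same encoder, other permutations with the same local limit fail on every such channel of capacity below $(1+R)^2/4-\eps$. If sufficiently many constituent encoders are allowed, the failure can be made complete: random permutations still work, while permutations with the same local limit improve the bit error probability of uncoded transmission by at most $\eps$, at every noise level.
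\end{abstract}

\section{Introduction.}

A turbo code \cite{Berrou} sends a message together with the outputs of two convolutional encoders, one of which reads the message in a permuted order. Montanari and Sourlas \cite{MS} wrote this system as two coupled spin chains. Using replicas they found a completely ordered phase, in which the error probability per bit vanishes in the thermodynamic limit (see also \cite{Montanari}). Jin and McEliece \cite{JM} proved the existence of a positive threshold by a union bound.

These results concern the average over all permutations, whereas a communication system uses a single one. Montanari and Sourlas observed that permutations close to the identity are bad, and they took a random permutation as their model of a good one. This leaves a basic question. How closely must a particular permutation resemble a random one in order to have the same threshold?

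The natural guess is that local resemblance is enough. The usual design rules, such as large spread \cite{DP}, aim at removing short loops. The density evolution of turbo decoding depends only on the local limit of the graph of the code \cite{RU}. So do the Bethe free energy and the Maxwell construction, which are used to locate the threshold of optimal decoding \cite{MMU}. For the ferromagnetic Ising model on locally tree-like graphs the free energy is indeed a local quantity \cite{DM}. For cycle codes, Ramanujan graphs attain the best possible threshold \cite{TZ}.

In this paper we show that the guess is false. Call a sequence of permutations \emph{locally random} if neighbourhoods of every fixed radius occur in it with the same limiting frequencies as for a uniformly random permutation. For suitably designed encoders, which read many bits per step, we prove two statements.
\begin{itemize}
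\item With two constituent encoders and rate $R$, random permutations work arbitrarily close to the Shannon limit, while some locally random ones need a capacity of nearly $(1+R)^2/4$ or more. At the rate $1/3$ of \cite{MS} this is $4/9$, a loss of about $1.7$ dB on the binary input Gaussian channel. The loss in dB is unbounded as $R\to0$.
\item With sufficiently many constituent encoders, random permutations again work arbitrarily close to the Shannon limit, while some locally random ones do almost no better than uncoded transmission.
\end{itemize}
In each comparison the encoder, the length and the true rate are the same, and the permutations act on single bits. Up to a constant independent of the permutations, the entropy of the message given the channel output is the average logarithm of the partition function at the Nishimori temperature. Hence the free energy of these spin models is not determined by their local limit either.

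The mechanism is a large space of messages which produce no parity output. These messages form a Tanner code \cite{Tanner}, and we need its dimension to be much larger than the count of constraints predicts. The closest earlier constructions that we know are those of Dinur, Liu and Zhang \cite{DLZ} on two-dimensional complexes, of Kopparty and Tamo \cite{KT} on graphs of growing degree, and of Tan and Zhu \cite{TanZhu}, who use graph covers and Frobenius identities. Here the degrees must be bounded, there must be no short loops, the alphabet must be binary, and the labels seen by the encoders must look independent. We therefore give a self-contained construction. It has to exploit the finite characteristic, since for integer matrices the rank over $\mathbb Q$ obeys L\"uck's approximation theorem \cite{Luck}.

Several of the ingredients are borrowed. Matrix groups give graphs without short loops as in \cite{Margulis}. The coefficient extraction of Section~\ref{sec:poly} is the Cartier operator, used to lower degrees as in \cite{Anderson}. The configuration of lines in that section is modelled on the families of supersingular abelian surfaces of \cite{MB}. The count of monomials in Section~\ref{sec:bad} is that of Guo, Kopparty and Sudan \cite{GKS}, and the way in which labels are made to look independent goes back to Ornstein and Weiss \cite{OW}.

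\section{Convolutional codes.}
\label{sec:conv}

All channels are memoryless and symmetric with binary input. We write ${\cal C}(W)$ for the capacity of $W$, and $h$ for the binary entropy function. Logarithms are in base two.

Fix a rate $R>0$ and a channel $W$ with ${\cal C}(W)>R$. Let $m$ be a large even integer, $n=2^m$, and let $K$ be the field with $n$ elements. The number $t$ of constituent encoders will be either $2$ or $\sqrt n$. Put
\begin{equation}
k=\left\lfloor\frac{(1-R)n}{tm}\right\rfloor,\qquad
n'=\left\lfloor\frac{(1-R)n}{tR}\right\rfloor .
\end{equation}
Since $n/t\ge\sqrt n$, we have $mk\sim(1-R)n/t$ and $mk/n'\to R$ as $m\to\infty$.

A \emph{block} is a word $u\in\F_2^n$ whose positions are indexed by $K$, in a fixed order. A \emph{type} is a vector $\theta=(\theta_x)_{x\in K}$ of nonzero elements of $K$, called multipliers. There are $T=(n-1)^n$ types. The \emph{syndrome} of a block is
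\begin{equation}
S_\theta(u)=\Big(\sum_{x\in K}\theta_x\,x^j\,u_x\Big)_{0\le j<k}\in K^k ,
\end{equation}
with $0^0=1$. Let $\Tr$ be the trace from $K$ to $\F_2$. Then $S_\theta(u)=0$ if and only if $u$ is orthogonal to all the binary words
\begin{equation}
\big(\Tr(\theta_xf(x))\big)_{x\in K},\qquad f\in K[x],\ \deg f<k .
\label{trace}
\end{equation}
Call $\theta$ \emph{regular} if the word (\ref{trace}) is nonzero for every nonzero $f$.

\begin{lemma}
\label{lem:syn}
Let $m$ be large and let $e$ be a nonzero block.
\begin{enumerate}
\item[(a)] If $e$ has weight at most $k$, then $S_\theta(e)\ne0$ for every type.
\item[(b)] For a uniformly random type, $\Pr\{S_\theta(e)=0\}\le(n-1)^{-k}$.
\item[(c)] The fraction of types which are not regular is at most $2^{-n/3}$.
\item[(d)] If $\theta$ is regular, the $m$ subspaces $\{((\theta_xf(x))^{2^i})_x:\deg f<k\}$ of $K^n$, $0\le i<m$, have a direct sum.
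\end{enumerate}
\end{lemma}

\begin{proof}
Any $k$ columns of the matrix $(x^j)$ are independent. This gives (a). If the weight of $e$ exceeds $k$, fix all multipliers except $k$ of those on its support. At most one choice of these $k$ gives a zero syndrome, which proves (b).

A nonzero $f$ is nonzero at more than $n-k$ points. At these points the traces in (\ref{trace}) vanish independently, each with probability at most $1/2$. The fraction in (c) is thus at most $2^{mk+k-n}\le2^{-n/3}$, because $mk\le n/2$.

Each space in (d) has dimension $k$, and their sum contains the words (\ref{trace}). For a regular type these words have rank $mk$ over $\F_2$, and hence over $K$.
\end{proof}

We also need one ordinary block code. For some $c=c(R,W)>0$ and all large $m$, there is an $\F_2$-linear map $\Gamma:K^k\to\F_2^{n'}$ with two properties. Every nonzero input has an image of weight at least $cn'$. Maximum likelihood decoding on $W$ fails with probability at most $2^{-cn'}$, for every input. A random linear map has both properties with high probability, by the Gilbert--Varshamov argument and the random coding theorem for linear codes \cite[Chapter 6]{Gallager}.

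Now list all the types once and repeat the list periodically, obtaining $\theta(1),\theta(2),\dots$. The encoder cuts its input into blocks $u(1),u(2),\dots$ and keeps a register $\Sigma_j\in K^k$:
\begin{equation}
\Sigma_0=0,\qquad \Sigma_j=\Sigma_{j-1}+S_{\theta(j)}(u(j)).
\label{encoder}
\end{equation}
Its parity output in slot $j$ is $\Gamma(\Sigma_j)$. Grouping $T$ slots into one step, this is a time invariant binary convolutional encoder with $nT$ inputs per step. It is recursive, since an input of weight one never returns the register to zero. It is a vector version of the recursive code (a) of \cite{MS}.

\section{Turbo codes.}
\label{sec:turbo}

Let $N=nM$, with $M$ a multiple of $T$. The limit $N\to\infty$ is always taken along these values, with the encoder fixed. An \emph{interleaver} is a family $(P_1,\dots,P_t)$ of permutations of $\{1,\dots,N\}$. The $d$-th copy of the encoder reads $u_{P_d(1)},u_{P_d(2)},\dots$, and we transmit the message $u$ together with the $t$ parity outputs. Relabelling the message makes $P_1$ the identity, so $t=2$ is the usual turbo code with one permutation.

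For every interleaver the rate is $n/(n+tn')$. This is at least $R$ and tends to $R$ as $m\to\infty$. It equals $R$ when $1/R$ is an integer.

The message is uniformly distributed. We denote by $P_e$ the error probability per bit of optimal (bitwise MAP) decoding, and by $\overline{P_e}$ its average over independent uniform permutations. We write $P_0(W')$ for the error probability of one uncoded bit sent through a channel $W'$.

The \emph{graph} of an interleaver has the message bits as vertices, and an arrow of colour $d$ from $P_d(i)$ to $P_d(i+1)$. Each vertex is marked with its $t$ reading times modulo $nT$. Equivalently, the mark gives the type of each of its $t$ blocks and its position in each of them.

For uniform permutations, the neighbourhood of a random vertex converges in law to the following marked tree. Every vertex lies on one doubly infinite path of each colour. The corresponding mark increases by one along the path, and different paths have independent uniform phases. A sequence of interleavers is \emph{locally random} if, for every radius, the empirical distribution of its marked balls converges to the distribution for this tree.

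A decoder which estimates each bit from a bounded neighbourhood has the same limiting error probability for all locally random sequences. An example is turbo decoding with a fixed window and a fixed number of iterations. The optimal decoder behaves differently.

\begin{theorem}
\label{thm:two}
Let ${\cal C}(W)>R>0$ and $\eps>0$. Take $t=2$. For every sufficiently large even $m$, the encoder of Section~\ref{sec:conv} has the following properties.
\begin{enumerate}
\item[(i)] On the channel $W$, $\overline{P_e}=O(N^{-1}\log N)$.
\item[(ii)] There is a locally random sequence of interleavers such that, on every channel $W'$,
\begin{equation}
\liminf_{N\to\infty}h(P_e)\ \ge\ \frac{(1+R)^2}{4}-\eps-{\cal C}(W').
\end{equation}
\end{enumerate}
\end{theorem}

Since $(1+R)^2/4-R=(1-R)^2/4>0$, one can choose $W$ so that the first code succeeds on $W$ and the second fails on $W$.

\begin{theorem}
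\label{thm:many}
Let ${\cal C}(W)>R>0$ and $\eps>0$. Take $t=\sqrt n$. For every sufficiently large even $m$, the encoder of Section~\ref{sec:conv} has the following properties.
\begin{enumerate}
\item[(i)] On the channel $W$, $\overline{P_e}=O(N^{-1}\log N)$.
\item[(ii)] There is a locally random sequence of interleavers such that, on every channel $W'$,
\begin{equation}
\liminf_{N\to\infty}P_e\ \ge\ P_0(W')-\eps .
\end{equation}
\end{enumerate}
\end{theorem}

Call a message \emph{silent} if all its $tM$ syndromes vanish. Both lower bounds will come from the following observation.

\begin{lemma}
\label{lem:silent}
If the silent messages form a space of dimension at least $\kappa N$, then on every channel $W'$
\[
h(P_e)\ge\kappa-{\cal C}(W'),\qquad P_e\ge P_0(W')-\sqrt{1-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $y$ be the received version of the message bits, and $S$ the list of all syndromes. Then $H(S)\le(1-\kappa)N$. The parity bits are functions of $S$, so we can only help the decoder by giving it $(y,S)$. We have
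\[
H(u|y,S)\ge H(u|y)-H(S)\ge(\kappa-{\cal C}(W'))N ,
\]
and Fano's inequality gives the first bound. The message bits are independent given $y$, so
\[
\sum_iI(u_i;S|y)\le I(u;S|y)\le(1-\kappa)N .
\]
By Pinsker's and Jensen's inequalities, learning $S$ changes the posterior probability of a bit by at most $\sqrt{1-\kappa}$ on average. This gives the second bound.
\end{proof}

\section{Random permutations.}
\label{sec:random}

We prove part (i) of both theorems. It is enough to exhibit one decoder with the stated performance. Put
\[
\delta=\frac1{4n^2},\qquad \tau=4t\,2^{-cn'} .
\]
Notice that $\tau/\delta\to0$ as $m\to\infty$. Let $\pi_i$ be the posterior law of $u_i$ given only its own channel output $y_i$, and let $\pi=\prod_i\pi_i$. The decoder has three steps.
\begin{enumerate}
\item Decode each parity word $\Gamma(\Sigma_j)$ separately. Take differences to obtain estimates of the $tM$ syndromes.
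\item Among the messages whose syndromes differ from these estimates in at most $\tau M$ blocks, choose one, $\hat u$, which maximizes $\pi$. If there is none, choose $\hat u=0$.
\item Among the messages within Hamming distance $\delta N/2$ of $\hat u$, output one which is most likely given the whole channel output.
\end{enumerate}

The failures in the first step are independent given the codeword, and each spoils at most two syndromes. So, except with probability exponentially small in $M$, the true message is a candidate in the second step. In that case $e=\hat u+u$ satisfies
\begin{equation}
\pi(u+e)\ge\pi(u),\quad\text{and $e$ has at most $2\tau M$ nonzero syndromes.}
\label{candidate}
\end{equation}

\begin{lemma}
\label{lem:large}
For large $m$, the probability that some $e$ of weight larger than $\delta N/2$ satisfies (\ref{candidate}) is exponentially small in $M$.
\end{lemma}

\begin{proof}
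Suppose first that the types of the $tM$ blocks are independent and uniform, instead of periodic. Fix the permutations.

The variables $\ell_i=-\log\pi_i(u_i)\ge0$ are independent and identically distributed, with mean $1-{\cal C}(W)$ and $\E\,2^{\ell_i}\le2$. Choose $H$ with $1-{\cal C}(W)<H<1-R$. Then choose $\rho\in(0,1)$ such that $\E\,2^{\rho\ell_i}\le2^{\rho H}$.

Let ${\cal S}$ be a set of $b$ blocks, and consider the words $e$ which are nonzero exactly on the blocks of ${\cal S}$. They are supported on the set $I$ of bits all of whose $t$ blocks belong to ${\cal S}$, and $|I|\le bn/t$. In particular, weight larger than $\delta N/2$ forces $b\ge\delta M$.

At most $2^{\sum_{i\in I}\ell_i}$ of these words have $\pi(u+e)\ge\pi(u)$, since $\prod_{i\in I}\pi_i$ has total mass one. By Lemma~\ref{lem:syn}(b), each of them meets the syndrome condition with probability at most $2^b(n-1)^{-k(b-2\tau M)}$. Apply the union bound, use $\min(1,x)\le x^\rho$, and average over the channel. The probability that ${\cal S}$ yields a solution of (\ref{candidate}) is at most
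\[
\Big[2^{Hbn/t}\;2^b\,(n-1)^{-kb(1-2\tau/\delta)}\Big]^\rho\le2^{-c'bn/t}
\]
for large $m$, where $c'>0$ depends only on $R$ and $W$. Here we used $k\log(n-1)\sim(1-R)n/t$. There are at most $(3t/\delta)^b$ sets ${\cal S}$ of size $b\ge\delta M$, and $n/t\ge\sqrt n$. For large $m$ the total probability is therefore at most $\sum_{b\ge\delta M}2^{-b}$.

Now take uniform permutations, and condition on every type occurring exactly $M/T$ times in each encoder. This event has probability at least $(M+1)^{-tT}$, so the bound remains exponentially small. Rearrange the blocks of each encoder into the periodic order, by a rule depending only on their types. The permutations remain independent and uniform, and condition (\ref{candidate}) does not involve the order of the blocks. This is the ensemble of the lemma.
\end{proof}

Hence, apart from an exponentially small probability, the true message is a candidate in the third step. The final error $e$ then has weight $|e|\le\delta N$, and $u+e$ is at least as likely as $u$. We bound the probability of this by a union bound of the kind used in \cite{JM}.

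Let $z<1$ be the Bhattacharyya parameter of $W$, and $\zeta=z^{cn'}$. For one encoder define
\[
\phi(e)=\zeta^{\#\{j:\ \Sigma_j(e)\ne0\}},\qquad A_a=\sum_{|e|=a}\phi(e)\le\binom Na .
\]
A codeword at distance $d$ from the transmitted one is at least as likely with probability at most $z^d$. Averaging over the permutations, the expected number of errors of weight $a$ which are at least as likely as no error is at most
\begin{equation}
\binom Na\left(\frac{A_a}{\binom Na}\right)^t\le\frac{A_a^2}{\binom Na}.
\label{union}
\end{equation}

We estimate $A_a$ with a transfer matrix. Let $0<x\le1/n$, so that $(1+x)^n-1\le2nx$. Give a transition with input block $e'$ the weight $x^{|e'|}$, times $\zeta$ if the new state is nonzero. Consider the test vector with $\psi(0)=1$ and $\psi(\Sigma)=4nx$ for $\Sigma\ne0$.

By Lemma~\ref{lem:syn}(a), the transfer matrix of any type applied to $\psi$ gives, at the zero state, at most
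\[
1+\sum_{j>k}\binom njx^j+2nx\cdot\zeta\cdot4nx\le1+\gamma(nx)^2,\qquad\gamma=\frac1{k!}+8\zeta .
\]
A nonzero state can go to zero only with a nonzero input. So at a nonzero state the result is at most $2nx+3\zeta\cdot4nx\le4nx$, for large $m$. Since $\psi\ge x$, iterating over the $M$ slots gives
\[
\sum_aA_ax^a\le x^{-1}\exp(\gamma nNx^2).
\]
For $1\le a\le\delta N$ take $x=2\sqrt{a/N}\le1/n$, and use $\binom Na\ge(N/a)^a=(4/x^2)^a$. Then (\ref{union}) is at most
\[
x^{-2}\Big(\tfrac14\exp(8\gamma n)\Big)^a\le N2^{-a},
\]
because $\gamma n\to0$ as $m\to\infty$. Thus the decoder makes more than $3\log N$ errors with probability $O(N^{-2})$. This proves part (i) of both theorems.

\section{Polynomials on lines without short loops.}
\label{sec:poly}

The lines of an affine space carry many functions of low degree, but they form many short loops. In this section we open the loops by passing to a finite cover, at the price of a small increase in the degree.

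Let $D\in\{2,3\}$, and let $p\le n$ be a power of two. Put $\mu=\max(p,n/p)$. Let $A(X)$ and $B(X)$ be square matrices of the same size whose entries are linear forms over $K$ in $X=(X_1,\dots,X_D)$. Powers of vectors are taken coordinatewise. For an integer $L\ge3$ put $\Lambda=K[s]/(s^L)$, and
\begin{equation}
U(X)=\begin{pmatrix}1&sA(X)\\0&1\end{pmatrix},\qquad
V(X)=\begin{pmatrix}1&0\\sB(X)&1\end{pmatrix}.
\end{equation}
We have $U(X)U(X')=U(X+X')$ and $U(X)^2=1$, and likewise for $V$. Let $G$ be the finite group of invertible matrices of this size over $\Lambda$.

A nonzero vector $v\in K^D$ is \emph{admissible} if $A(v)B(v^p)=B(v^p)A(v)=0$. In this case $U(av)$ and $V(bv^p)$ commute for all scalars $a,b$. Consequently
\begin{equation}
g_v(\lambda)=U(\lambda v)V(\lambda^pv^p)=1+sZ_v(\lambda),\qquad
Z_v(\lambda)=\begin{pmatrix}0&\lambda A(v)\\\lambda^pB(v^p)&0\end{pmatrix},
\end{equation}
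satisfies $g_v(\lambda)g_v(\lambda')=g_v(\lambda+\lambda')$.

Our set of points is $\Omega=K^D\times G$. The \emph{line} of admissible direction $v$ through $(a,Y)$ is
\begin{equation}
\{(a+\lambda v,\ g_v(\lambda)Y):\lambda\in K\}.
\label{line}
\end{equation}
The lines of one direction partition $\Omega$. The parameter $\lambda$ on a line is defined up to translation, so the degree of a function on a line is well defined.

\begin{lemma}
\label{lem:seed}
For every $a_0\in K^D$ and every $f:G\to K$ there is a function $\chi:\Omega\to K$ with $\chi(a_0,\cdot)=f$ which has degree at most $6\mu$ on every line of every admissible direction.
\end{lemma}

The point is that the bound does not depend on $L$.

\begin{proof}
Translations of $K^D$ preserve the lines, so we may take $a_0=0$. Write $f$ as a polynomial over $K$, of total degree $d_f$, in the coefficients of $1,s,\dots,s^{L-1}$ in the matrix entries. We can then evaluate $f$ on a matrix over $\Lambda[X]$ and obtain an element of $K[X]$. Choose $J$ with $E=n^J>p\,d_f$, and define
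\begin{equation}
\Phi(X)=U(X+X^n)\,V\big((X+X^n)^p\big),\qquad
\Pi(X)=\Phi(X)\Phi(X^n)\cdots\Phi(X^{n^{J-1}}).
\end{equation}
Then $\Pi(0)=1$, and $\Pi(X+a)=\Pi(X)$ for $a\in K^D$.

Let ${\cal L}[F]$ be the coefficient of $(X_1\cdots X_D)^{E-1}$ in $F$. We put
\begin{equation}
\chi(a,Y)={\cal L}\Big[f\big(\Pi(X)Y\big)\prod_{i=1}^D(a_i+X_i)^{E-1}\Big].
\label{chi}
\end{equation}
At $a=0$ this is the constant term of $f(\Pi(X)Y)$, which is $f(Y)$.

The functional ${\cal L}$ vanishes on the ideal ${\cal I}=(X_1^E,\dots,X_D^E)$. Since $E$ is a power of two, ${\cal I}$ contains the $E$-th power of every linear form, and is invariant under linear changes of coordinates. Moreover ${\cal L}$ extracts the component of top degree of $K[X]/{\cal I}$, which has dimension one. Hence in any linear coordinates ${\cal L}$ has the same description, up to a nonzero factor.

Fix an admissible $v$, and write $X=\xi v+\eta$. Here $\eta$ runs over a complement of $Kv$, with coordinates $\eta_1,\dots,\eta_{D-1}$. Call a polynomial \emph{narrow} if each of its monomials has degree in $\xi$ at most $2\mu$ times its total degree in the $\eta_i$. Narrow polynomials form a ring. This ring is preserved by $X\mapsto X^n$, which is the substitution $\xi\mapsto\xi^n$, $\eta_i\mapsto\eta_i^n$.

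Put $\eta'=\eta+\eta^n$, $U_1=U(\xi^nv)$ and $V_1=V(\xi^pv^p)$. The matrices $U_1$ and $V_1$ commute, and therefore
\begin{align}
g_v(\xi)\,\Phi(X)\,g_v(\xi^n)
&=V_1\,U(\xi^nv+\eta')\,V(\xi^pv^p+\eta'^p)\,U_1\nonumber\\
&=\big[V_1U(\eta')V_1\big]\,\big[U_1V(\eta'^p)U_1\big].
\label{key}
\end{align}
The first bracket is the identity plus terms of degree at most $2p$ in $\xi$ and at least $1$ in $\eta$. The second is the identity plus terms of degree at most $2n$ in $\xi$ and at least $p$ in $\eta$. Both have narrow entries.

Substitute $X^{n^j}$ for $X$ in (\ref{key}) and multiply over $j=0,\dots,J-1$. The inner factors $g_v$ cancel in pairs. It follows that
\[
\Psi(X)=\Pi(X)\,g_v(\xi^E)
\]
is $g_v(\xi)$ times a matrix with narrow entries. The entries of $g_v(\xi)$ have degree at most $p$.

For $\lambda\in K$ we have $\lambda^E=\lambda$, so
\[
\Psi(X+\lambda v)=\Pi(X)\,g_v(\xi^E+\lambda)\equiv\Pi(X)\,g_v(\lambda)\pmod{{\cal I}} .
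\]
Comparing with (\ref{chi}), we obtain
\begin{equation}
\chi\big(a+\lambda v,g_v(\lambda)Y\big)={\cal L}\big[F(X+\lambda v)\big],\qquad
F(X)=f\big(\Psi(X)Y\big)\prod_i(a_i+X_i)^{E-1}.
\label{online}
\end{equation}
Let $F_0(\xi)$ be the coefficient of $(\eta_1\cdots\eta_{D-1})^{E-1}$ in $F$. The description of $\Psi$ gives
\[
\deg F_0\le2\mu(D-1)(E-1)+p\,d_f+D(E-1).
\]
Write $F_0(\xi)=\sum_{i<E}\xi^iQ_i(\xi^E)$. Modulo $\xi^E$ we have $F_0(\xi+\lambda)\equiv\sum_{i<E}(\xi+\lambda)^iQ_i(\lambda)$. Thus (\ref{online}) is a constant times $Q_{E-1}(\lambda)$. Finally,
\[
E\deg Q_{E-1}\le\deg F_0-(E-1)<E\,\big[(2\mu+1)(D-1)+1\big],
\]
so that $\deg Q_{E-1}\le(2\mu+1)(D-1)\le6\mu$.
\end{proof}

\begin{lemma}
\label{lem:unfold}
Fix a set of admissible directions. Let ${\cal F}$ be a linear space of functions $K^D\to K$ which have degree less than $k_0$ on all affine lines in these directions. Then the functions on $\Omega$ which have degree less than $k_0+6\mu$ on all lines in these directions form a space of dimension at least $|G|\dim{\cal F}$.
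\end{lemma}

\begin{proof}
Choose a set $I\subset K^D$ of size $\dim{\cal F}$, and functions $b_a\in{\cal F}$ for $a\in I$, such that $b_a(a)=1$ and $b_a$ vanishes on the rest of $I$. For $(a,Y)\in I\times G$, let $\chi_{a,Y}$ be given by Lemma~\ref{lem:seed} with $a_0=a$ and $f$ the indicator of $Y$. The products $b_a\chi_{a,Y}$ have the required degrees. Their restrictions to $I\times G$ are the indicators of the points of $I\times G$, so they are independent.
\end{proof}

We shall use two geometries.
\begin{enumerate}
\item[(A)] Take $D=2$ and the $1\times1$ matrices $A(X)=X_1$, $B(X)=X_2$, with any $p$. We use the two coordinate directions, which are admissible.
\item[(B)] Take $D=3$, $p=\sqrt n$, and
\[
A(X)=B(X)=\begin{pmatrix}X_2&X_1\\X_3&X_2\end{pmatrix}.
\]
We use the $\sqrt n$ directions $v_a=(1,a,a^2)$, where $a$ belongs to the subfield of $K$ with $p$ elements. Here $v_a^p=v_a$ and $A(v_a)=\binom1a\,(a\ \ 1)$. Since $(a\ \ 1)\binom1{a'}=a+a'$, these directions are admissible.
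\end{enumerate}
A \emph{loop} is a cycle in the incidence graph of points and lines.

\begin{lemma}
\label{lem:girth}
In both geometries every loop contains at least $L$ lines.
\end{lemma}

\begin{proof}
A loop with $j$ lines gives a relation $g_{w_j}(\lambda_j)\cdots g_{w_1}(\lambda_1)=1$, with all $\lambda_i\ne0$ and with consecutive directions $w_i$ distinct. If $j<L$, the coefficient of $s^j$ gives $Z_{w_j}(\lambda_j)\cdots Z_{w_1}(\lambda_1)=0$.

In case (A) the factors are nonzero multiples of $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ in alternation, so the product is nonzero. In case (B) we have $Z_{v_a}(\lambda)=\left(\begin{smallmatrix}0&\lambda\\\lambda^p&0\end{smallmatrix}\right)\otimes A(v_a)$. The first tensor factors are invertible. The product of the second ones is nonzero, because $a+a'\ne0$ for consecutive directions. In both cases we have a contradiction.
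\end{proof}

\section{Locally random permutations.}
\label{sec:bad}

We now prove part (ii) of the theorems. For Theorem~\ref{thm:two} we use geometry (A) with $p=1$, and for Theorem~\ref{thm:many} geometry (B). In both cases there are $t$ directions. The points will be message bits, and the lines of the $d$-th direction will be the blocks of the $d$-th encoder.

To turn a line $\ell$ into a block, we must give each of its points a position and a multiplier. Choose an origin on each line, independently and uniformly. The position of a point is its parameter $\lambda$ in (\ref{line}), measured from the origin. The multiplier of the point $\omega$ in $\ell$ is
\begin{equation}
\theta(\omega,\ell)=
\begin{cases}
\beta_\ell\,\alpha_{\ell'}&\text{in case (A), where $\ell'$ is the other line through $\omega$},\\
\beta_\ell\,\alpha_\omega&\text{in case (B)}.
\end{cases}
\label{labels}
\end{equation}
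All the $\alpha$'s and $\beta$'s are independent and uniform in $K\setminus\{0\}$. A choice of the origins and of these variables is a \emph{labelling}. The type of any given line is uniformly distributed. A binary word on $\Omega$ is called silent if its syndrome vanishes on every line.

In the next two lemmas $o(1)$ refers to $m\to\infty$, uniformly in $L$.

\begin{lemma}
\label{lem:A}
In case (A) the dimension of the space of silent words, averaged over labellings, is at least $\big((1+R)^2/4-o(1)\big)|\Omega|$.
\end{lemma}

\begin{proof}
For $d=1,2$ and $0\le i<m$, let ${\cal R}_{d,i}$ be the space of functions $\Omega\to K$ which, on each line of direction $d$, have the form $(\theta_xf(x))^{2^i}$ with $\deg f<k$. Let ${\cal R}_d=\sum_i{\cal R}_{d,i}$. The parity checks (\ref{trace}) defining the silent words belong to ${\cal R}_1+{\cal R}_2$. Their rank is the same over $\F_2$ and over $K$, so it is at most
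\begin{equation}
\frac{2mk}n\,|\Omega|-\dim({\cal R}_1\cap{\cal R}_2).
\label{rank}
\end{equation}
We find a contribution to the intersection from almost every pair of exponents.

Let ${\cal T}_{ij}$ consist of the functions which are the $2^i$-th power of a polynomial of degree less than $k$ on each line of direction 1, and the $2^j$-th power of such a polynomial on each line of direction 2. Put $p=2^{(i-j)\bmod m}$. The bijection $(X_1,X_2,Y)\mapsto(X_1,X_2^p,Y)$ carries geometry (A) with this value of $p$ onto our geometry, in which $p=1$. It raises the parameter on lines of direction 2 to the power $p$. Pulling back by this bijection and taking $2^i$-th roots therefore identifies ${\cal T}_{ij}$ with the functions of degree less than $k$ on all lines of the former geometry. This identification is semilinear and preserves dimensions.

Suppose that $\sqrt m\le(i-j)\bmod m\le m-\sqrt m$. Then $\mu\le n2^{-\sqrt m}=o(k)$. Apply Lemma~\ref{lem:unfold} to the polynomials of degree less than $k-6\mu$ in each of the two variables. It gives $\dim{\cal T}_{ij}\ge(k-6\mu)^2|G|$. Since $|\Omega|=n^2|G|$,
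\begin{equation}
\sum_{i,j}\dim{\cal T}_{ij}\ge(1-o(1))\Big(\frac{mk}n\Big)^2|\Omega| .
\label{sumdim}
\end{equation}

Let $\ell_d(\omega)$ be the line of direction $d$ through $\omega$. Let ${\cal Z}_{ij}$ be obtained by multiplying the elements of ${\cal T}_{ij}$ by the nowhere vanishing function
\[
\omega\mapsto\big(\alpha_{\ell_2(\omega)}\big)^{2^i}\big(\alpha_{\ell_1(\omega)}\big)^{2^j}.
\]
On a line of direction 1, this function is a constant times the $2^i$-th power of the multiplier (\ref{labels}). On a line of direction 2 it is a constant times the $2^j$-th power of the multiplier. Hence ${\cal Z}_{ij}\subset{\cal R}_{1,i}\cap{\cal R}_{2,j}$.

It remains to show that these spaces are almost independent. Let $\Omega'$ be the union of the lines whose type is not regular. Suppose that $c_{ij}\in{\cal Z}_{ij}$ vanish on $\Omega'$ and that $\sum_{i,j}c_{ij}=0$. Lemma~\ref{lem:syn}(d), applied on the regular lines of direction 1, gives $\sum_jc_{ij}=0$ for each $i$. Applied next on those of direction 2, it gives $c_{ij}=0$. Therefore
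\[
\dim({\cal R}_1\cap{\cal R}_2)\ge\sum_{i,j}\dim{\cal T}_{ij}-m^2|\Omega'| .
\]
By Lemma~\ref{lem:syn}(c), the average of $|\Omega'|$ is at most $2^{1-n/3}|\Omega|$. Together with (\ref{rank}) and (\ref{sumdim}), this shows that the average dimension of the silent words is at least $\big((1-mk/n)^2-o(1)\big)|\Omega|$. Finally $mk/n\to(1-R)/2$.
\end{proof}

\begin{lemma}
\label{lem:B}
In case (B), for every labelling, the space of silent words has dimension at least $(1-o(1))|\Omega|$.
\end{lemma}

\begin{proof}
Following \cite{GKS}, consider the $n^3$ monomials $X_1^{e_1}X_2^{e_2}X_3^{e_3}$ with $0\le e_r<n$. They form a basis of the functions on $K^3$. Call a monomial \emph{good} if, for some $i$ with $m/2+3\le i\le m-2$, the binary digits in places $i$ and $i+1$ of all three exponents vanish. Looking at disjoint pairs of places, the fraction of monomials which are not good is at most
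\[
\eps_m=(63/64)^{\lfloor(m-6)/4\rfloor}.
\]

On an affine line, a monomial is a combination of powers $\lambda^{j_1+j_2+j_3}$ in which every binary digit of $j_r$ is at most the corresponding digit of $e_r$. For a good monomial we can therefore write $j_1+j_2+j_3=a+b+nb'$, where
\[
0\le a\le3(2^i-1),\qquad0\le b\le n-2^{i+2},\qquad0\le b'\le2 .
\]
As a function on $K$ this power equals $\lambda^{a+b+b'}$, and $a+b+b'<n-2^i\le n-8\sqrt n$.

Here $\mu=\sqrt n$ and $k\le\sqrt n$. By Lemma~\ref{lem:unfold}, the space ${\cal T}$ of functions on $\Omega$ with degree less than $n-k$ on all lines has codimension at most $\eps_m|\Omega|$ over $K$.

Since $\sum_{\lambda\in K}\lambda^j=0$ for $0\le j\le n-2$, a binary word $u$ is silent whenever the function $\omega\mapsto\alpha_\omega u_\omega$ belongs to ${\cal T}$. This amounts to at most $m\eps_m|\Omega|$ binary linear conditions, and $m\eps_m\to0$.
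\end{proof}

We finally assemble the labelled geometries into interleavers. From now on $m$ is fixed.

\begin{lemma}
\label{lem:assemble}
In either case, suppose that for every $L$ the average dimension of the silent words is at least $\kappa|\Omega|$. Then there is a locally random sequence of interleavers whose silent messages have dimension at least $\kappa N-o(N)$.
\end{lemma}

\begin{proof}
Fix $L$. Take $\nu$ disjoint copies of $\Omega$ for each labelling, and let their points be the message bits. There are $\nu N_L$ of them, where $N_L$ does not depend on $\nu$. In each direction every type occurs equally often. In particular $nT$ divides $N_L$.

For each direction $d$ and each type, assign the lines of that direction and type to the slots of that type in the $d$-th encoder, by a uniformly random bijection. This defines an interleaver. Whatever the bijections, its silent messages have dimension at least $\kappa\nu N_L$.

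A ball of radius $r$ around a random bit can be explored by revealing at most $b(r)$ blocks, where $b(r)$ does not depend on $L$ or $\nu$. There are two kinds of move.
\begin{enumerate}
\item From a revealed bit, reveal one of its blocks which has not yet been revealed.
\item From a revealed block, reveal the block in an adjacent slot which has not yet been examined.
\end{enumerate}
In the limiting tree of Section~\ref{sec:turbo}, move 1 enters a block of uniform type at a uniform position, independently of the past, and the other bits of that block are new. Move 2 gives a block of the type prescribed by the periodic list, all of whose bits are new. We show that our exploration has this law as $\nu\to\infty$, provided that $L>b(r)+2$.

Expose the bijections as the exploration proceeds. With probability $1-O(1/\nu)$, each slot found by move 1 is far from the ends of the chain and from the slots seen before, and each move 2 enters a copy of $\Omega$ not visited before. Up to an error $O(1/\nu)$ in total variation, the labelling of that copy is independent of the past, and uniform conditionally on the type of the line through which it is entered. The labelling of the first copy is uniform.

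Now let move 1 enter a line $\ell$ at a point $\omega$. The lines already revealed in this copy form a connected set. By Lemma~\ref{lem:girth}, the other points of $\ell$ lie on none of them, and the other lines through those points meet none of them. Thus the following variables have not entered any type or position revealed so far: the origin of $\ell$, the variable $\beta_\ell$, and the $n-1$ distinct variables $\alpha$ which (\ref{labels}) attaches to the other points of $\ell$. The origin makes the position of $\omega$ uniform. The variable $\beta_\ell$ makes its multiplier uniform. Given these, the $\alpha$'s make the remaining multipliers independent and uniform. This is the required law.

The same argument, started from two independent bits, shows that their balls are asymptotically independent. By Chebyshev's inequality, the empirical distribution of the balls of radius $r$ converges in probability to that of the tree. For every large $\nu$ we can therefore fix bijections for which it is within $1/L$ of its limit, for all $r\le L$ with $b(r)+2<L$.

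Given $N$, let $L=L(N)$ tend to infinity so slowly that $\nu=\lfloor N/N_L\rfloor$ is large enough and $N_L=o(N)$. Append the remaining $o(N)$ bits at the end of every chain. This affects $o(N)$ balls of any fixed radius. Silent messages remain silent when they are extended by zeros.
\end{proof}

Take $m$ large. Lemmas~\ref{lem:A} and~\ref{lem:assemble}, with the first bound of Lemma~\ref{lem:silent}, prove Theorem~\ref{thm:two}(ii). Lemmas~\ref{lem:B} and~\ref{lem:assemble}, with the second bound, prove Theorem~\ref{thm:many}(ii).

\section{Discussion.}

We have compared turbo codes with the same encoder, the same rate and the same local limit, and found one of them in the ordered phase and the other outside it. No formula whose only inputs are the encoder, the channel and the local limit can therefore give the optimal threshold of every turbo code. In particular the absence of short loops does not guarantee the threshold of the random ensemble. There is no conflict with the replica approach of \cite{MS}, which concerns the average: by part (i) of the theorems, the permutations which fail on $W$ are a vanishing fraction of all permutations.

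The encoders were designed for the proof. Their period and memory are independent of $N$, but very large. The positive statements concern optimal decoding, and we do not claim that the decoder of Section~\ref{sec:random} is efficient.

Two questions remain open. The first is whether $(1+R)^2/4$ is the worst case for the encoders of Theorem~\ref{thm:two}. We have only proved that locally random permutations can be at least this bad. The second concerns encoders with a single input and no puncturing, such as the codes (b) and (c) of \cite{MS}. Their parity output determines the message, so no nonzero message has zero parity output and our mechanism does not apply. We do not know whether their threshold is the same for all locally random permutations.

\begin{thebibliography}{99}

\bibitem{Berrou} C.~Berrou, A.~Glavieux and P.~Thitimajshima. Proc. IEEE Int. Conf. Comm. (1993) 1064--1070.

\bibitem{MS} A.~Montanari and N.~Sourlas. {\it The statistical mechanics of turbo codes}, arXiv:cond-mat/9909018.

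\bibitem{Montanari} A.~Montanari. {\it Turbo codes: the phase transition}, arXiv:cond-mat/0003218.

\bibitem{JM} H.~Jin and R.~J.~McEliece. {\it Coding theorems for turbo code ensembles}, IEEE Trans. Inf. Theory {\bf 48} (2002) 1451--1461.

\bibitem{DP} S.~Dolinar and D.~Divsalar. {\it Weight distributions for turbo codes using random and nonrandom permutations}, JPL TDA Progress Report 42-122 (1995).

\bibitem{RU} T.~Richardson and R.~Urbanke. {\it Modern Coding Theory}, Cambridge University Press (2008).

\bibitem{MMU} C.~M\'easson, A.~Montanari and R.~Urbanke. {\it Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding}, arXiv:cs/0506083.

\bibitem{DM} A.~Dembo and A.~Montanari. {\it Ising models on locally tree-like graphs}, Ann. Appl. Probab. {\bf 20} (2010) 565--592.

\bibitem{TZ} J.-P.~Tillich and G.~Z\'emor. {\it Optimal cycle codes constructed from Ramanujan graphs}, SIAM J. Discrete Math. {\bf 10} (1997) 447--459.

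\bibitem{Tanner} R.~M.~Tanner. {\it A recursive approach to low complexity codes}, IEEE Trans. Inf. Theory {\bf 27} (1981) 533--547.

\bibitem{DLZ} I.~Dinur, S.~Liu and R.~Y.~Zhang. {\it New codes on high dimensional expanders}, Proc. Computational Complexity Conference (2025).

\bibitem{KT} S.~Kopparty and I.~Tamo. {\it Algebraic expander codes}, arXiv:2603.24788.

\bibitem{TanZhu} S.~J.~S.~Tan and G.~Zhu. {\it Addressable transversal CCZ gates on almost good quantum LDPC codes and nearly optimal magic state protocols}, arXiv:2611.23762.

\bibitem{Luck} W.~L\"uck. Geom. Funct. Anal. {\bf 4} (1994) 455--481; see also the survey arXiv:1501.07446.

\bibitem{Margulis} G.~A.~Margulis. {\it Explicit constructions of graphs without short cycles and low density codes}, Combinatorica {\bf 2} (1982) 71--78.

\bibitem{Anderson} G.~W.~Anderson. {\it An elementary approach to $L$-functions mod $p$}, J. Number Theory {\bf 80} (2000) 291--303.

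\bibitem{MB} L.~Moret-Bailly. {\it Familles de courbes et de vari\'et\'es ab\'eliennes sur $\mathbb P^1$}, Ast\'erisque {\bf 86} (1981).

\bibitem{GKS} A.~Guo, S.~Kopparty and M.~Sudan. {\it New affine-invariant codes from lifting}, Proc. Innovations in Theoretical Computer Science (2013).

\bibitem{OW} D.~S.~Ornstein and B.~Weiss. {\it Entropy and isomorphism theorems for actions of amenable groups}, J. Analyse Math. {\bf 48} (1987) 1--141.

\bibitem{Gallager} R.~G.~Gallager. {\it Information Theory and Reliable Communication}, Wiley (1968).

\end{thebibliography}
\end{document}
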